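# A Short Proof that Graph Cuts Converge to the Weighted Boundary Volume

Claude

*Autonomous unpublished manuscript*

## Abstract

Narayanan, Belkin and Niyogi related the normalized Laplacian of a Gaussian graph on random data to the density-weighted volume of a cluster boundary. We give a short, complete proof of their theorem, for the same range of bandwidths and with a slightly better rate. The main observation is that moving one data point changes the cut by $O(\log^2 N)$, wherever the $N$ points lie. Neither a uniform estimate of the degrees nor a lower bound on the density is then needed. The original statement leaves the regularity of the density unspecified, and it is false without some. We give three mild hypotheses and show that none can be dropped.

**keywords:** Clustering, Graph Cuts, Bounded Differences

## 1 Introduction

Picture a sample from a density $p$ with two bumps, and a surface $S$ running along the valley between them. Join the sample points by edges whose weights decay with distance. Little weight should cross $S$ if the surface is small and the valley is deep. Narayanan, Belkin and Niyogi [10] made this precise: when the weights are normalized by the degrees, the rescaled cut converges to $\int_S p(s)\,ds$.

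The difficulty lies in the normalization. Each normalized weight depends on the whole sample, through denominators that can be arbitrarily small. The natural remedy is to show that all the degrees are close to their means, and then to account for the samples on which this fails.

We show that this work can be avoided. An elementary fact about cones bounds the influence of one point on *every* sample. Exchangeability reduces the mean of the cut to the variance of a single degree. The limit is then found by asking how much mass a fixed translation carries across $S$.

## 2 Connections and related work

### 2.1 The original argument

The only earlier proof of this theorem known to us is the outline in [10]. Its technical details are deferred to a journal version, which we have not seen. We keep its division into a probabilistic and a geometric half, its intermediate heat flow, its truncation scale and its tangent balls. We use none of its results, and we replace its three main steps.

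| Step | In [10] | Here |
|---|---|---|
| Fluctuations | An extension of McDiarmid's inequality that allows a bad set | The ordinary inequality, with no bad set |
| Mean | Chernoff bounds for all the degrees at once | One variance and Cauchy–Schwarz |
| Limit | Upper and lower heat integrals over balls and their complements, compared with halfspaces | The length of a subset of a normal line |

The outline identifies the quadratic form of the normalized Laplacian with the normalized weight of the crossing edges. These two quantities are different, and can have different limits. We prove the theorem for both.

### 2.2 Cuts of random graphs

Maier, von Luxburg and Hein [7] and García Trillos, Slepčev and von Brecht [4] give rates for cuts whose edge weights are not normalized. For a fixed kernel such a cut is a U-statistic, so no random denominators arise, and the limit involves $\int_S p^2$. Normal coordinates are also used to compute the bias in [4].

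### 2.3 Covering arguments and heat content

The cones in Lemma 1 come from Stone's work on nearest neighbor rules [11], and their combination with McDiarmid's inequality is familiar in that setting [3]. Lemma 2 is a standard covering argument from kernel regression [5]. We have not seen either applied to this problem.

The relation between heat flow and perimeter is classical [6, 9]; see [2] for a weighted expansion. Fixing the displacement before averaging is the idea behind Buffon's needle. For a recent instance of the uniform degree estimates that we avoid, see [1, Lemma 3.5].

## 3 Summary of the Main Results

Let $p$ be a density on a domain $M\subseteq\mathbb R^d$, extended by zero. Let $S$ be a smooth hypersurface dividing $\mathbb R^d$, and hence $M$, into two open sides $S_1$ and $S_2$. It may be unbounded and may cross $\partial M$. Let $n$ be its unit normal pointing into $S_2$. As in [10], $S$ has condition number $1/\tau$: for each $s\in S$, the open balls of radius $\tau$ centered at $s-\tau n(s)$ and $s+\tau n(s)$ lie in $S_1$ and $S_2$ respectively.

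**Definition 1** *Put $M_t=(4\pi t)^{-d/2}$ and $K_t(x,y)=M_t\,e^{-|x-y|^2/4t}$. Given points $x_1,\dots,x_N$, put $W_{ij}=K_t(x_i,x_j)$ for $i\ne j$, $W_{ii}=0$, and*

$$D_i=\sum_j W_{ij},\qquad A_{ij}=\frac{W_{ij}}{\sqrt{D_iD_j}},\qquad L=I-A .$$

Draw the points independently from $p$, and let $f_i=\mathbf 1_{S_1}(x_i)$. The rescaled quadratic form and the rescaled crossing weight are

$$\beta=\frac{\sqrt\pi}{N\sqrt t}\,f^TLf,\qquad \beta_{\rm cut}=\frac{\sqrt\pi}{N\sqrt t}\sum_{x_i\in S_1,\;x_j\in S_2}A_{ij}.$$

Write $\omega(s,r)$ for the oscillation (supremum minus infimum) of $p$ on the open ball of radius $r$ about $s$. Our hypotheses are the following.

- **(H1)** $\int |x|^2p(x)\,dx<\infty$.
- **(H2)** $\int_S p<\infty$, and $\int_S\omega(s,r)\,ds=O(r)$ as $r\to0$.
- **(H3)** $\int_{S_1}\big(\sqrt{p(x+v)}-\sqrt{p(x)}\big)^2dx=O(|v|^2)$ for $v\in\mathbb R^d$.

(H1) and (H2) hold if $p$ is Lipschitz on $\mathbb R^d$ with compact support. They also hold if $p$ is Lipschitz on a bounded smooth domain whose boundary misses $S$ or meets it transversally.

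(H3) is needed only for $\beta$. It holds if $p$ has finite Fisher information, that is, $\sqrt p\in H^1(\mathbb R^d)$. It also holds if $S_1$ is bounded and $p$ is positive and Lipschitz near its closure. A finite Gaussian mixture, cut by a hyperplane or a compact surface, satisfies all three hypotheses.

Constants, including those in $O(\cdot)$, depend only on $d$, $\tau$ and the bounds in the hypotheses in force, unless we say otherwise.

**Theorem 1** *Assume (H1)–(H3), and let $t=t_N\to0$ with $t_N>N^{-1/(2d+2)}$. Then $\beta\to\int_S p$ almost surely. Moreover, for each $\delta\in(0,1)$ and $\epsilon\in(0,1/2)$ there are $C_\epsilon$ and $N_0(\delta)$ such that, with probability at least $1-\delta$,*

$$\Big|\beta-\int_S p(s)\,ds\Big|<C_\epsilon\,t_N^{\epsilon}\qquad\text{for all }N>N_0 .$$

*Both conclusions hold for $\beta_{\rm cut}$ under (H1) and (H2) alone.*

The proof passes through the continuous counterparts of $\beta$ and $\beta_{\rm cut}$.

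**Definition 2** *Let $d\mu=K_t(x,y)\,dx\,dy$, and put*

$$q(x)=\int K_t(x,y)p(y)\,dy,\qquad g(x,y)=\frac{p(x)p(y)}{q(x)},\qquad g'(x,y)=g(y,x).$$

*Define*

$$\alpha=\sqrt{\frac\pi t}\Big(\int_{S_1}p-\int_{S_1\times S_1}\sqrt{gg'}\,d\mu\Big),\qquad \alpha_{\rm cut}=\sqrt{\frac\pi t}\int_{S_1\times S_2}\sqrt{gg'}\,d\mu,$$

$$\gamma(t)=\frac12\sqrt{\frac\pi t}\int_{S_1\times S_1}\big(\sqrt g-\sqrt{g'}\big)^2d\mu .$$

**Theorem 2** *Assume (H1). Let $N\ge3$ and $N^{-1/(2d+2)}<t\le1$. With probability at least $1-4\exp(-c\sqrt N/\log^4N)$, where $c>0$,*

$$|\beta-\alpha|+|\beta_{\rm cut}-\alpha_{\rm cut}|\le C\sqrt t .$$

**Theorem 3** *Assume (H1) and (H2). There is $t_0\in(0,1/e]$ such that, for $t\le t_0$,*

$$\Big|\alpha-\gamma(t)-\int_Sp\Big|+\Big|\alpha_{\rm cut}-\int_Sp\Big|\le C\sqrt t\,\log\frac1t .$$

*If (H3) also holds, then $\gamma(t)\le C\sqrt t$.*

Together these give a bound for each sample size.

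**Theorem 4** *Assume (H1) and (H2), and let $N^{-1/(2d+2)}<t\le t_0$. With probability at least $1-4\exp(-c\sqrt N/\log^4N)$,*

$$\Big|\beta-\gamma(t)-\int_Sp\Big|+\Big|\beta_{\rm cut}-\int_Sp\Big|\le C\sqrt t\,\log\frac1t .$$

So, under (H1) and (H2), the conclusions of Theorem 1 hold for $\beta$ *if and only if* $\gamma(t_N)=O(t_N^\epsilon)$ for each $\epsilon<1/2$. Hypothesis (H3) serves only to ensure this.

## 4 Proofs

Theorem 4 follows from Theorems 2 and 3 by the triangle inequality.

To deduce Theorem 1, note that the failure probabilities in Theorem 4 are summable in $N$. The Borel–Cantelli lemma gives almost sure convergence. For the rate, choose $N_0$ so that their sum over $N>N_0$ is below $\delta$, and use $\sqrt t\log(1/t)\le C_\epsilon t^\epsilon$. Indices with $t_N>t_0$ are covered by enlarging $C_\epsilon$. Indeed,

$$A_{ij}\le\tfrac12\big(W_{ij}/D_i+W_{ij}/D_j\big), \tag{1}$$

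so $\sum_{i,j}A_{ij}\le N$, and both $|\beta|$ and $\beta_{\rm cut}$ are at most $\sqrt{\pi/t}$.

For the remaining two theorems we quote two textbook facts.

- *McDiarmid's inequality* [8]. If a function $F$ of $N$ independent variables changes by at most $b$ when any one variable is changed, then $\Pr(|F-\mathbb EF|\ge\lambda)\le2e^{-2\lambda^2/(Nb^2)}$.
- *Normal coordinates.* For $\rho<\tau$, the map $(s,r)\mapsto s-rn(s)$ is a bijection from $S\times[-\rho,\rho]$ onto the closed $\rho$-neighborhood of $S$. Its Jacobian lies between $(1-\rho/\tau)^{d-1}$ and $(1+\rho/\tau)^{d-1}$.

### Theorem 2:

Cover $\mathbb R^d$ by $C_d$ cones with apex $0$, such that any two vectors in the same cone make an angle of at most $60^\circ$. Put $\kappa=C_d(1+\log N)$.

**Lemma 1** *For every configuration of between $2$ and $N$ points, and every index $k$,*

$$\sum_i W_{ik}/D_i\le\kappa\qquad\text{and}\qquad\sum_iA_{ik}\le\kappa .$$

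*Proof.* Take $x_k$ as the origin. List the other points in one cone as $y_1,y_2,\dots$ in order of increasing norm. For $l<m$,

$$|y_m-y_l|^2\le|y_m|^2+|y_l|^2-|y_m||y_l|\le|y_m|^2 .$$

Thus $m$ of the edges at $y_m$, those to $x_k,y_1,\dots,y_{m-1}$, have weight at least $K_t(y_m,x_k)$. So $y_m$ contributes at most $1/m$ to the first sum. Summing over $m$ and over the cones gives the first bound. The second follows by (1). ∎

**Lemma 2** *Assume (H1), let $t\le1$, and put $\eta=t^{2d+2}M_t$. Then $\int p\,\min(1,\eta/q)=O(t^2)$.*

*Proof.* The region $|x|>1/t$ has probability $O(t^2)$. Cover the rest by $O(t^{-3d/2})$ cubes of side $\sqrt t$. On such a cube $Q$ we have $q\ge e^{-d/4}M_t\int_Qp$, so $Q$ contributes at most $e^{d/4}t^{2d+2}$. ∎

For $B\subseteq\mathbb R^d\times\mathbb R^d$, let $Z_B=\sum_{i,j}\mathbf 1_B(x_i,x_j)A_{ij}$. The crossing weight is $Z_{S_1\times S_2}$, and $f^TLf=\sum_if_i-Z_{S_1\times S_1}$.

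**Fluctuations.** Delete the point $x_k$, and let $A'$ be the normalized weight matrix of the remaining points. By Lemma 1, the deleted entries of $A$ sum to at most $2\kappa$. For $i,j\ne k$, writing $\theta_i=W_{ik}/D_i$, we have

$$A'_{ij}\ \ge\ A_{ij}=A'_{ij}\sqrt{(1-\theta_i)(1-\theta_j)}\ \ge\ A'_{ij}(1-\theta_i-\theta_j).$$

So the surviving entries increase, in total, by at most $2\sum_i\theta_i\sum_jA'_{ij}\le2\kappa^2$, again by Lemma 1.

Deleting a point therefore changes $Z_B$ by at most $2\kappa^2$. Moving a point changes $Z_B$ by at most $4\kappa^2$, and $f^TLf$ by at most $5\kappa^2$. Apply McDiarmid's inequality with $\lambda=Nt$. Since $Nt^2\ge\sqrt N$, we get

$$|\beta-\mathbb E\beta|\le\sqrt{\pi t}\qquad\text{and}\qquad|\beta_{\rm cut}-\mathbb E\beta_{\rm cut}|\le\sqrt{\pi t} \tag{2}$$

with the probability claimed. This step uses no hypothesis on $p$.

**Mean.** For $i=1,2$, put $a_i=\sqrt{(N-1)W_{12}/D_i}$ and $b_i=\sqrt{W_{12}/q(x_i)}$. Then

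$$\frac{\mathbb EZ_B}N=\mathbb E\big[\mathbf 1_B(x_1,x_2)\,a_1a_2\big],\qquad\int_B\sqrt{gg'}\,d\mu=\mathbb E\big[\mathbf 1_B(x_1,x_2)\,b_1b_2\big].$$

We have $b_1=a_1\sqrt Y$, where $Y=D_1/((N-1)q(x_1))$. Given $x_1$, the variable $Y$ is an average of $N-1$ independent terms, each with mean $1$ and values in $[0,M_t/q(x_1)]$. Its conditional variance is therefore at most $M_t/((N-1)q(x_1))\le2\eta/q(x_1)$.

Since $x_2,\dots,x_N$ are exchangeable, $\mathbb E[a_1^2\mid x_1,D_1]=1$. Hence $\mathbb Ea_1^2=\mathbb Eb_1^2=1$ and

$$\mathbb E(a_1-b_1)^2=\mathbb E(1-\sqrt Y)^2\le2\int p\,\min(1,\eta/q)=O(t^2).$$

Here we used $(1-\sqrt Y)^2\le\min\{1+Y,(1-Y)^2\}$ and Lemma 2. The same bounds hold for $a_2$ and $b_2$. By Cauchy–Schwarz,

$$\mathbb E|a_1a_2-b_1b_2|\le\mathbb E\big[|a_1-b_1|\,a_2\big]+\mathbb E\big[b_1|a_2-b_2|\big]=O(t).$$

Thus $\mathbb E\beta=\alpha+O(\sqrt t)$ and $\mathbb E\beta_{\rm cut}=\alpha_{\rm cut}+O(\sqrt t)$. With (2), this proves Theorem 2. ∎

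### Theorem 3:

Since $\int K_t(x,y)g(x,y)\,dy=p(x)$ and $\mu$ is symmetric,

$$\int_{S_1}p=\int_{S_1\times S_2}g\,d\mu+\int_{S_1\times S_1}\frac{g+g'}2\,d\mu,\qquad\text{so}\qquad\alpha-\gamma(t)=\sqrt{\frac\pi t}\int_{S_1\times S_2}g\,d\mu .$$

Put $\rho^2=8(d+1)\,t\log(1/t)$. Choose $t_0$ so that, for $t\le t_0$, we have $\rho<\tau$ and the bound in (H2) applies at radius $3\rho$. The first claim of the theorem then reads

$$\int_{S_1\times S_2}G\,d\mu=\sqrt{\frac t\pi}\int_Sp+O(\rho^2)\qquad\text{for }G=g\text{ and }G=\sqrt{gg'}. \tag{3}$$

**Removing the normalization.** For $m=1,2$ and every $x$, Minkowski's inequality for the probability measure $K_t(x,y)\,dy$ gives

$$\int K_t\,\big|g^{1/m}-p(y)^{1/m}\big|^m dy=\big|p(x)^{1/m}-q(x)^{1/m}\big|^m\le\int K_t\,\big|p(x)^{1/m}-p(y)^{1/m}\big|^m dy. \tag{4}$$

By (4) and symmetry, the middle step of the chain $g,\ p(y),\ p(x),\ g'$ controls the other two steps. We use this twice. Let $V$ be a centered Gaussian vector with covariance $2tI$, so that $x+V$ has density $K_t(x,\cdot)$.

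First take $m=2$. The triangle inequality in $L^2(S_1\times S_1,\mu)$ gives

$$\int_{S_1\times S_1}\big(\sqrt g-\sqrt{g'}\big)^2d\mu\le9\,\mathbb E\int_{S_1}\big(\sqrt{p(x+V)}-\sqrt{p(x)}\big)^2dx .$$

Under (H3) the right side is $O(t)$. This proves the claim about $\gamma$.

Before taking $m=1$, we note that pairs with $|x-y|>\rho$ contribute $O(t^2)$ to the $\mu$-integral of each member of the chain. For $g$ and $g'$ this follows from Lemma 2: on such pairs $K_t\le\eta$, so

$$\int_{|y-x|>\rho}K_t\,g\,dy\le p(x)\min\big(1,\eta/q(x)\big).$$

For $p(x)$ and $p(y)$ it follows from

$$\Pr(|V|>\rho)\le e^{-\rho^2/8t}\,\mathbb Ee^{|V|^2/8t}=2^{d/2}t^{d+1}. \tag{5}$$

All other pairs in $S_1\times S_2$ lie in $T\times T$, where $T$ is the closed $\rho$-neighborhood of $S$. Both choices of $G$ lie between $g$ and $g'$, so

$$|G-p(x)|\le|g-p(y)|+|p(y)-p(x)|+|p(x)-g'| .$$

Now (4) with $m=1$, normal coordinates and (H2) give

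$$\begin{aligned}\int_{S_1\times S_2}|G-p(x)|\,d\mu&\le3\int_{T\times\mathbb R^d}|p(x)-p(y)|\,d\mu+O(t^2)\\&\le C\rho\int_S\omega(s,3\rho)\,ds+O(t^2)=O(\rho^2).\end{aligned}$$

It remains to prove (3) with $p(x)$ in place of $G$.

**The mass carried across $S$.** We have $\int_{S_1\times S_2}p(x)\,d\mu=\mathbb E\,h(V)$, where

$$h(v)=\int_{S_1}p(x)\,\mathbf 1_{S_2}(x+v)\,dx .$$

Fix $v$ with $|v|\le\rho$. Only points $x=s-rn(s)$ with $0<r\le\rho$ contribute to $h(v)$. Write $x+v=s+w$, so that $|w|\le2\rho$ and $w\cdot n=v\cdot n-r$. The point $s+w$ lies in the tangent ball centered at $s\pm\tau n$ exactly when $\pm w\cdot n>|w|^2/2\tau$. Hence

$$x+v\in S_2\ \text{ if }\ r<v\cdot n-2\rho^2/\tau,\qquad x+v\in S_1\ \text{ if }\ r>v\cdot n+2\rho^2/\tau .$$

The contributing values of $r$ thus form a set of length $(v\cdot n)_++O(\rho^2)$. On this set, $p(x)$ times the Jacobian equals $p(s)+O\big(\omega(s,3\rho)+\rho\,p(s)\big)$. Integrating over $S$ and using (H2),

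$$h(v)=\int_Sp(s)\,\big(v\cdot n(s)\big)_+\,ds+O(\rho^2). \tag{6}$$

For $|v|>\rho$, both $h(v)$ and the integral in (6) are $O(1+|v|)$. By (5) and Cauchy–Schwarz, these $v$ contribute $O(t)$ to the expectations. Finally, $V\cdot n$ is a centered Gaussian of variance $2t$, so $\mathbb E(V\cdot n)_+=\sqrt{t/\pi}$. Averaging (6) over $v=V$ gives (3). ∎

### The hypotheses:

The proof is now complete. The examples below show that Theorem 1 fails if any one hypothesis is omitted. In the first two, $d=1$ and $t_N=2N^{-1/4}$.

**Without (H3).** Let $p$ be uniform on $(0,1)$, with $S=\{1/2\}$ and $S_1=(-\infty,1/2)$. As $t\to0$, we have $q(\sqrt t\,\xi)\to\Phi(\xi):=\int_0^\infty K_1(\xi,\zeta)\,d\zeta$, which is strictly increasing. Rescaling and Fatou's lemma give

$$\liminf_{t\to0}\gamma(t)\ge\frac{\sqrt\pi}2\int_0^\infty\!\!\int_0^\infty K_1(\xi,\zeta)\big(\Phi(\xi)^{-1/2}-\Phi(\zeta)^{-1/2}\big)^2d\xi\,d\zeta>0 .$$

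By Theorem 4, almost surely $\beta_{\rm cut}\to1=\int_Sp$, while $\liminf\beta>1$.

**Without (H1).** Let $p(x)=\sum_{k\ge1}m_k\,\varphi(x-4^k)$, where $m_k\propto k^{-11/10}$ and $\varphi$ is a density supported in $[0,1]$ whose square root is smooth on $\mathbb R$. Take $S=\{0\}$ and $S_1=(0,\infty)$. Then (H2) and (H3) hold, and $\int_Sp=0$.

Except with exponentially small probability, the first bump contains at least two sample points. A point in bump $k$ then has a neighbor within distance $4^k$, while all later bumps are at least $2\cdot4^k$ away. So $A_{ij}\le e^{-6/t}$ for points in different bumps. The diagonal blocks of $L$ are positive semidefinite, so $f^TLf$ is at least the number of bumps containing exactly one point, minus $N^2e^{-6/t}$.

The expected number of such bumps is at least $(N/e)\sum_{k\ge N}m_k\ge cN^{9/10}$. Hence $\mathbb E\beta\ge cN^{1/40}$ for large $N$, and (2) gives $\beta\to\infty$ almost surely.

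**Without (H2).** Changing $p$ on the null set $S$ changes $\int_Sp$, but affects neither the sample nor the other two hypotheses.

## 5 Conclusion

For a fixed partition, degree normalization can be handled without estimating all the degrees. The cut concentrates for every distribution, and comparing its mean with the heat flow needs only a second moment. Regularity of the density enters only in identifying the limit. There the crossing weight needs regularity only near $S$, while the quadratic form also detects jumps of the density inside $S_1$, through the term $\gamma$. As in [10], we do not address uniformity over partitions.
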